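# Hidden Markov Models Need Superpolynomially Many Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of squared circuits form a tractable class of densities that includes Born machines and positive semidefinite (PSD) models. Loconte, Mengel and Vergari asked whether this class contains every monotone structured circuit at polynomial cost. Here the answer is shown to be negative when the input functions are polynomial, or merely Lipschitz. An explicit hidden Markov model with a circuit of size $N$ needs $N^{\Omega(\log N)}$ squares, however large the squared circuits are. A substantially better bound for this model would give a superlinear lower bound for Hurwitz's sum-of-squares problem. For locally purified states the bound becomes $2^{\Omega(N)}$, with no condition on the inputs. In contrast, the approximate question has a positive answer for all domains and inputs. Pointwise relative error $\varepsilon$ is attained in size $\mathrm{poly}(N,1/\varepsilon)$, and one complex square of polynomial size comes within $0.58$ nats of any such model.

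*probabilistic circuits | sums of squares | hidden Markov models | Born machines | lower bounds*

**Abbreviations:** HMM, hidden Markov model; SOCS, sum of compatible squares; KL, Kullback–Leibler divergence.

## Significance Statement

A density can be kept nonnegative by using only positive weights, or by adding up a few squares. The second approach has been proposed as a replacement for the first. This study shows that, with standard input functions, the replacement cannot be both exact and efficient, even for hidden Markov models. It also shows that the replacement is always efficient if a small error is accepted.

---

Probabilistic circuits represent a density by a network of sums and products, arranged so that its marginals can be computed exactly. In a *monotone* circuit, all weights and input functions are nonnegative. Mixtures of product distributions, HMMs and latent tree models are of this kind. They can mix exponentially many components, but they cannot subtract one component from another.

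A second approach allows signed weights and squares the output, as in Born machines and squared circuits [1, 2]. This can be exponentially more succinct. However, some small monotone circuits can be written as one real square only at exponential size [1, 3, 4].

To deal with this, Loconte, Mengel and Vergari [3] introduced SOCS circuits, which add the squares of several circuits with a common structure. They showed that this class captures complex Born machines and PSD models [5]. Every monotone structured circuit can be unrolled into an exponentially long SOCS, and they left open whether a SOCS of polynomial size always exists. The same question arises for locally purified states [1] and Inception circuits [4], which sum a square over many hidden variables.

The lower bounds in [1, 3, 4] concern one real or one complex square. They split the variables into two groups and bound the rank of an entrywise square root [6]. However, across such a split of its own structure, a monotone circuit is already a short sum of squares of rank-one matrices. Real algebraic geometry gives polynomials that need many squares [7, 8], but what is needed here is one with a small monotone structured circuit.

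This paper presents such a polynomial. Its hidden paths are shown to correspond to vectors, with one coordinate for each square, that must be orthogonal whenever two paths differ on a single interval. A Fourier argument then gains a factor proportional to the number of states at each of logarithmically many interval lengths. An exponential bound for locally purified states and two approximation theorems follow. The exact question for monotone circuits is not settled here when the variables are Boolean or the inputs are allowed to be non-Lipschitz (see Discussion).

## The Lower Bound

A *vtree* is a full binary tree whose leaves are the $d\ge2$ variables. A *structured circuit of width $w$* assigns at most $w$ functions $F_{v,a}$ to each node $v$. At a leaf they are functions of one variable, called *inputs*. At a node with children $v',v''$,

$$F_{v,a}=\sum_{b,c}W^v_{abc}\,F_{v',b}\,F_{v'',c}. \tag{1}$$

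The root carries one function, the output. This is a smooth structured-decomposable circuit with consecutive sums merged. Size $N$ gives width $O(N)$, and width $w$ gives size $O(dw^3)$. The circuit is *monotone* if all weights and inputs are nonnegative. A SOCS is a sum $\sum_{i=1}^s c_i^2$, where the $c_i$ are real circuits on a common vtree. Its size is at least $s$.

The lower bounds allow a larger class of $c_i$. Call a real function *separable* if it is a finite sum of products of univariate functions, again called its inputs. Every polynomial is separable, and so is the output of every circuit, of any size or structure. An input $\varphi$ is *Lipschitz at $0$* if $\varphi(\tau)-\varphi(0)=O(\tau)$ as $\tau\downarrow0$. Polynomials, continuous splines, Gaussians and neural networks with Lipschitz activations all qualify.

Consider the directed graph with a source, $n$ layers of $r$ vertices each, a sink, and all edges between consecutive layers. Each of its $d=(n-1)r^2+2r$ edges $e$ carries a variable $x_e\in[0,1]$. A word $h\in\mathbb Z_r^n$ describes a path from source to sink, with a set $E(h)$ of $n+1$ edges. Define

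$$f_{n,r}(x)\triangleq\sum_{h\in\mathbb Z_r^n}\ \prod_{e\in E(h)}x_e^2. \tag{2}$$

After normalization this is an HMM with $r$ states that emits on its transitions. A path is drawn uniformly, the variables on it have density $3x^2$, and the others are uniform.

The forward recursion computes (2) one edge at a time. It stores the $r$ values of one layer and the $r$ partial sums of the next. This is a monotone structured circuit of width $2r$ and size $O(nr^3)$, whose inputs are $1$ and $x_e^2$.

**Theorem 1.** *Let $n=2^k$, $r\ge5$ and $0\le\varepsilon\le1/2$. Let $c_1,\dots,c_s$ be separable functions whose inputs are Lipschitz at $0$, and suppose that*

$$(1-\varepsilon)f_{n,r}\le\sum_{i=1}^s c_i^2\le(1+\varepsilon)f_{n,r}\quad\text{on }[0,1]^d. \tag{3}$$

*Then*

$$\frac1s\le\Big(\frac{3}{r-1}\Big)^{k+1}+48\,\varepsilon^2. \tag{4}$$

*In particular, an exact representation has $s\ge\big((r-1)/3\big)^{\log_2n+1}$.*

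*Proof:* See supporting information (SI).

The square roots of the monotone circuit's inputs are admissible inputs in Theorem 1. Indeed, (2) is itself a sum of $r^n$ squared monomials. The obstruction therefore lies in the number of squares alone.

### Sharpness of the Exponent

Let $H(m)$ be the least number of real bilinear forms $B_l$ such that

$$\Big(\sum_{i=1}^m y_i^2\Big)\Big(\sum_{j=1}^m z_j^2\Big)=\sum_l B_l(y,z)^2.$$

Determining $H(m)$ is Hurwitz's problem. Proving that it grows faster than linearly is a long-standing challenge [9].

**Theorem 2.** *If $H(m)\le Cm$ for all $m$, then $f_{2^k,r}$ is a sum of at most $(Cr)^{k+1}$ squares of polynomials.*

*Proof:* See SI.

Hence, improving the base $(r-1)/3$ in Theorem 1 by an unbounded factor would prove that $H$ is superlinear.

### Generalization to Purified Circuits

A *purified circuit* of width $w$ and hidden dimension $\mu$ is obtained from (1) by letting the inputs and weights be vectors of dimension at most $\mu$:

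$$\Psi_{v,a}=\sum_{b,c}\mathbf w^v_{abc}\otimes\Psi_{v',b}\otimes\Psi_{v'',c}. \tag{5}$$

It computes $f=\|\Psi_{\rm root}\|^2$, which is a square summed over one hidden variable per node. This is the tree form of a locally purified state [1]; compare the Inception circuits of [4]. Every monotone circuit of width $w$ can be written in this form with $\mu=w$ (see SI).

For $1\le t\le m$ and $j\in\{0,1\}$, take four variables $y_{tj},z_{tj},y'_{tj},z'_{tj}$. Put $a_{tj}=y_{tj}-z_{tj}$ and $b_{tj}=y'_{tj}-z'_{tj}$, and define

$$g_m\triangleq\sum_{\beta\in\{0,1\}^m}\Big(\prod_{t=1}^m a_{t\beta_t}+\prod_{t=1}^m b_{t\beta_t}\Big)^2=\big\|a_1\otimes\cdots\otimes a_m+b_1\otimes\cdots\otimes b_m\big\|^2. \tag{6}$$

The right side is a purified circuit of constant width with $\mu=2$. One subtree computes the vectors $a_t,b_t\in\mathbb R^2$ for each $t$, and a chain of nodes carries the two tensor products.

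**Theorem 3.** *Let $\Omega\subseteq\mathbb R$ be any infinite set. If $g_m=\sum_{i=1}^s c_i^2$ on $\Omega^{8m}$, where the $c_i$ are separable with arbitrary inputs, then $s\ge2^m$.*

*Proof:* See SI.

By (6), this bound is exact.

### Computing an Approximate Sum of Squares

Both separations disappear when a small error is allowed. The construction visits the internal nodes of (5) from the bottom up and applies a Gaussian random projection at each. The coordinates left at the root are the functions $c_i$. Define

$$\kappa_s\triangleq-\mathbb E\log(\chi_s^2/s)=\log(s/2)-\frac{\Gamma'(s/2)}{\Gamma(s/2)}\le\frac2s.$$

**Theorem 4.** *Let $f$ be computed by a purified circuit on $d$ variables, of width $w$ and hidden dimension $\mu$, with arbitrary domains and inputs. Let $0<\varepsilon\le1$.*

*(a) There is a SOCS $\tilde f$ with $O(dw\mu\,\varepsilon^{-2}\log d)$ squares and width $\mathrm{poly}(d,w,\mu,1/\varepsilon)$ such that $(1-\varepsilon)f\le\tilde f\le(1+\varepsilon)f$ at every point.*

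*(b) If $f$ is a probability density with measurable inputs, then for every $s\ge1$ there is a SOCS density $q$ with $s$ squares and width at most $w\max(\mu,\lceil2d/\varepsilon\rceil)$ such that*

$$\mathrm{KL}(f\,\|\,q)\le\kappa_s+\varepsilon.$$

*In both cases the vtree is unchanged, and the inputs are the coordinates of the original inputs.*

*Proof:* See SI.

## Results

### Monotone Circuits versus SOCS

With $r=n$, the HMM (2) has a circuit of size $N=O(n^4)$. By Theorem 1, every exact SOCS with Lipschitz inputs has size $N^{\Omega(\log N)}$, for every choice of vtree.

The same order of growth holds for complex circuits, since a squared modulus is a sum of two real squares. It also holds for the rank of a PSD model whose features are separable with Lipschitz inputs. For locally purified states, Theorem 3 gives $2^{\Omega(N)}$ with arbitrary inputs.

### Accuracy versus Number of Squares

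Applied to $f_{n,r}$, Theorem 4(a) uses only polynomial inputs. Therefore, whenever $(3/(r-1))^{k+1}\le\varepsilon^2\le1/4$, the least $s$ in (3) satisfies

$$\frac{1}{49\,\varepsilon^2}\le s\le\frac{\mathrm{poly}(n,r)}{\varepsilon^2}.$$

The exponent of $1/\varepsilon$ is thus optimal for Lipschitz inputs. In particular, no number of squares polynomial in $N$ and $\log(1/\varepsilon)$ suffices.

### HMMs versus Born Machines

In Theorem 4(b) the circuits $c_i$ differ only at the root. Hence $c_1+ic_2$ is one complex circuit, and on a chain it defines a complex Born machine. The constant $\kappa_2=0.5772\ldots$ is Euler's constant.

Every HMM is therefore within $0.58$ nats of a complex Born machine of polynomial bond dimension. For a real Born machine the constant is $\kappa_1=\kappa_2+\log2<1.28$. These bounds apply to the whole sequence and do not grow with its length.

## Discussion

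In this paper, monotone structured circuits are separated from sums of squared circuits with Lipschitz inputs. Purified circuits are separated from them without any condition on the inputs. Both classes are also shown to be efficiently approximable by sums of squares. The exact separations therefore do not translate into a gap in log-likelihood.

### The Condition on the Inputs

The proof of Theorem 1 does use the Lipschitz condition. For $x,y\ge0$, the identity $x^2+y^2=(x-y)^2+(\sqrt{2xy})^2$ attaches opposite vectors to $x$ and $y$, whereas Lipschitz inputs would force orthogonal ones.

Theorem 3 avoids the condition because the zeros of $g_m$ can be moved to a point where the inputs are regular. The zeros of (2) cannot be moved in this way. Whether inputs such as $\sqrt x$, or a restriction to Boolean variables, permit an exact polynomial-size simulation remains open. Theorem 4 shows that in those settings no superpolynomial separation can survive a relative error of $1/\mathrm{poly}(N)$.

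### The Constant for a Fixed Number of Squares

Theorem 4(b) is only an upper bound. It is not known whether polynomial width and a fixed number $s$ of squares can always achieve a divergence below $\kappa_s$.

## Supporting Information

### Preliminaries

Throughout, $\psi\triangleq(c_1,\dots,c_s)$, so that $\sum_i c_i^2=\|\psi\|^2$. For a set $U$ of variables, $\mathbf 1_U$ is its indicator vector.

**Monotone circuits as purified circuits.** Given a monotone circuit (1), let $\mathbf e_1,\dots,\mathbf e_w$ be the standard basis of $\mathbb R^w$. Put $\Psi_{v,a}=\sqrt{F_{v,a}}\,\mathbf e_a$ at the leaves and $\mathbf w^v_{abc}=\sqrt{W^v_{abc}}\,\mathbf e_a$ elsewhere. Induction on (5) gives

$$\langle\Psi_{v,a},\Psi_{v,a'}\rangle=\delta_{aa'}F_{v,a}$$

at every node. The purified circuit therefore has the same output.

### Leading Terms at a Zero

Passing to lowest-order terms is a classical way to count squares [7, 8]. The following version needs only Lipschitz inputs.

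**Theorem 5.** *Let $\psi:[0,\tau_0]^d\to\mathbb R^s$ have separable coordinates whose inputs are Lipschitz at $0$. Let $\mathcal P$ be a family of $\ell$-element sets of variables. Suppose that $\psi(\tau\mathbf 1_U)=0$ for all $\tau$ whenever $U$ contains no member of $\mathcal P$. Then there are vectors $p_T\in\mathbb R^s$, $T\in\mathcal P$, and a sequence $\tau_j\downarrow0$ such that, for every $U$,*

$$\tau_j^{-\ell}\,\psi(\tau_j\mathbf 1_U)\ \longrightarrow\sum_{T\in\mathcal P,\ T\subseteq U}p_T. \tag{SI1}$$

*Proof:* For each set $T$ of variables, define

$$\Delta_T(\tau)\triangleq\sum_{U\subseteq T}(-1)^{|T\setminus U|}\psi(\tau\mathbf 1_U).$$

Möbius inversion gives $\psi(\tau\mathbf 1_U)=\sum_{T\subseteq U}\Delta_T(\tau)$.

For a single product $\prod_e\varphi_e(x_e)$, the alternating sum equals

$$\prod_{e\in T}\big(\varphi_e(\tau)-\varphi_e(0)\big)\prod_{e\notin T}\varphi_e(0).$$

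Hence $\Delta_T(\tau)=O(\tau^{|T|})$.

If $T$ contains no member of $\mathcal P$, then $\Delta_T=0$ by assumption. If $T$ strictly contains a member, then $|T|>\ell$ and $\tau^{-\ell}\Delta_T(\tau)\to0$. For each of the finitely many $T\in\mathcal P$, the vector $\tau^{-\ell}\Delta_T(\tau)$ stays bounded. These vectors therefore converge along a common sequence, and their limits are the $p_T$. ∎

### Vectors Indexed by Paths

Call $h,h'\in\mathbb Z_r^n$ *adjacent* if $\{t:h_t\ne h'_t\}$ is a nonempty interval. The next proof starts from the Fourier method of Delsarte and Lovász [10, 11] and adds a recursion over interval lengths.

**Theorem 6.** *Let $n=2^k$ and $r\ge5$. Let $u_h\in\mathbb R^s$, $h\in\mathbb Z_r^n$, be unit vectors with $\langle u_h,u_{h'}\rangle^2\le\eta$ for all adjacent $h,h'$. Then*

$$\frac1s\le\Big(\frac3{r-1}\Big)^{k+1}+3\eta.$$

*Proof:* Put $\theta\triangleq1/(r-1)\le1/4$ and $\lambda\triangleq3\theta<1$. Let $M(h)\triangleq u_hu_h^T$, and define

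$$\hat M(\xi)\triangleq\mathbb E_h\,M(h)e^{-2\pi i\,\xi\cdot h/r},\qquad \xi\in\mathbb Z_r^n.$$

By Parseval's identity, the numbers $\|\hat M(\xi)\|_F^2$ sum to $1$. Draw $\xi$ with these probabilities, and let $S\triangleq\{t:\xi_t\ne0\}$. The $s\times s$ matrix $\hat M(0)$ has trace $1$, so the Cauchy–Schwarz inequality gives

$$\Pr(S=\emptyset)=\|\hat M(0)\|_F^2\ge1/s. \tag{SI2}$$

Fix a nonempty interval $I$. Let $h$ be uniform, and let $z$ be independent and uniform among the words whose support is exactly $I$. Then $h$ and $h+z$ are adjacent, and

$$\eta\ \ge\ \mathbb E\,\langle M(h),M(h+z)\rangle_F=\sum_\xi\|\hat M(\xi)\|_F^2\ \mathbb E_z e^{2\pi i\,\xi\cdot z/r}=\mathbb E\,(-\theta)^{|S\cap I|}. \tag{SI3}$$

The last equality holds because a nontrivial character of $\mathbb Z_r$ has mean $-\theta$ on the nonzero elements. Dropping the terms in which $|S\cap I|$ is even and positive gives

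$$\Pr(S\cap I=\emptyset)\le\eta+\sum_{i\ge1}\theta^{2i-1}\Pr(|S\cap I|=2i-1). \tag{SI4}$$

It is now shown, by strong induction on $j=0,\dots,k$, that

$$\Pr(S\cap I=\emptyset)\le\lambda^{j+1}+3\eta\quad\text{for every interval $I$ of length }2^j. \tag{SI5}$$

Fix such an $I$. For every $i\ge1$,

$$\Pr(|S\cap I|=2i-1)\le2i\,(\lambda^{j-i+1}+3\eta). \tag{SI6}$$

If $i>j$, this holds because $\lambda^{j-i+1}\ge1$; this covers every $i$ when $j=0$. If $i\le j$, divide $I$ into $2^i\ge2i$ intervals of length $2^{j-i}$. A set with $2i-1$ elements in $I$ misses one of the first $2i$ of them. The union bound and the induction hypothesis then give (SI6).

Substituting (SI6) into (SI4) and summing the two series gives

$$\Pr(S\cap I=\emptyset)\le\eta+\frac{2/3}{(1-\theta/3)^2}\,\lambda^{j+1}+\frac{2\theta}{(1-\theta^2)^2}\,3\eta.$$

For $\theta\le1/4$, the first fraction is at most $96/121<1$ and the second is at most $128/225<2/3$. This proves (SI5). Taking $j=k$ and using (SI2) completes the proof. ∎

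The exponent $k+1$ in Theorem 6 is optimal, by the conflict-free coloring of intervals [12]. Give position $t$ the level equal to the exponent of $2$ in $t$. Every interval then has exactly one position of highest level. Record, for each of the $k+1$ levels, the sum modulo $r$ of the letters at that level. Adjacent words have different records, so assigning a basis vector to each record gives $\eta=0$ with $s=r^{k+1}$.

### Proof of Theorem 1

If $U$ contains no path, then $f_{n,r}(\tau\mathbf 1_U)=0$, and so $\psi(\tau\mathbf 1_U)=0$ by (3). Theorem 5 therefore applies with $\mathcal P=\{E(h):h\in\mathbb Z_r^n\}$ and $\ell=n+1$. Write $p_h$ for $p_{E(h)}$.

If $U$ contains exactly $\nu$ paths, then $f_{n,r}(\tau\mathbf 1_U)=\nu\tau^{2\ell}$. Dividing (3) by $\tau^{2\ell}$ and using (SI1) gives

$$(1-\varepsilon)\nu\le\Big\|\sum_{h:\,E(h)\subseteq U}p_h\Big\|^2\le(1+\varepsilon)\nu. \tag{SI7}$$

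Taking $U=E(h)$ shows that $\big|\|p_h\|^2-1\big|\le\varepsilon$.

Now let $h,h'$ be adjacent. The two paths coincide before the interval on which they differ, share no vertex inside it, and coincide after it. Hence $U=E(h)\cup E(h')$ contains exactly two paths, and (SI7) gives $\big|\|p_h+p_{h'}\|^2-2\big|\le2\varepsilon$. Expanding the square shows that $|\langle p_h,p_{h'}\rangle|\le2\varepsilon$.

The unit vectors $u_h\triangleq p_h/\|p_h\|$ therefore satisfy

$$|\langle u_h,u_{h'}\rangle|\le\frac{2\varepsilon}{1-\varepsilon}\le4\varepsilon.$$

Theorem 6 with $\eta=16\varepsilon^2$ gives (4). ∎

### Proof of Theorem 2

For two vertices at distance between $1$ and $2^j$, consider the sum of $\prod_e x_e^2$ over the directed paths joining them. It is shown by induction that this is a sum of at most $(Cr)^j$ squares of polynomials.

At distance $1$ it is one square. Otherwise, split the paths at a middle layer. This gives $r$ terms, each a product of two such sums for distances at most $2^{j-1}$. Substituting their representations into a Hurwitz identity writes each term with at most $C(Cr)^{j-1}$ squares.

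The source and sink are at distance $2^k+1\le2^{k+1}$, so the result follows with $j=k+1$. ∎

### Proof of Theorem 3

Three standard facts are used [13].

- A projection of a semialgebraic set is semialgebraic.
- Such a projection has a semialgebraic section over its image.
- A semialgebraic function on an interval is $C^1$ outside a finite set.

**The inputs can be made regular.** For each variable $l$, let $\Phi_l:\Omega\to\mathbb R^L$ list the inputs that depend on it. The equation $g_m=\sum_i c_i^2$ is a polynomial identity on the product of the graphs of the $\Phi_l$. Replacing one factor at a time, it also holds on the product of their real Zariski closures $V_l\subseteq\mathbb R\times\mathbb R^L$.

The projection of each $V_l$ to $\mathbb R$ is semialgebraic and contains $\Omega$. The intersection of these projections is an infinite semialgebraic subset of $\mathbb R$, so it contains an open interval $J$. Replace each $\Phi_l$ by a semialgebraic function on $J$ whose graph lies in $V_l$. The identity now holds on $J^{8m}$ with the same $s$. Choose $z_0\in J$ near which all the new inputs are $C^1$.

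**The leading terms are biorthogonal.** Set $z_{tj}=z'_{tj}=z_0$, $y_{tj}=z_0+a_{tj}$ and $y'_{tj}=z_0+b_{tj}$. Then $\psi$ is a separable function of the $4m$ variables $a_{tj},b_{tj}$, with inputs Lipschitz at $0$.

Let $A_\beta\triangleq\{a_{t\beta_t}:1\le t\le m\}$ and $B_\beta\triangleq\{b_{t\beta_t}:1\le t\le m\}$. By (6),

$$\|\psi(\tau\mathbf 1_U)\|^2=\tau^{2m}\sum_\beta\big(\mathbb 1[A_\beta\subseteq U]+\mathbb 1[B_\beta\subseteq U]\big)^2.$$

Theorem 5 applies to the family of all $A_\beta$ and $B_\beta$, with $\ell=m$. Taking $U=A_\beta$ or $U=B_\beta$ shows that the resulting vectors have norm $1$. Taking $U=A_\beta\cup B_{\beta'}$ gives

$$\|p_{A_\beta}+p_{B_{\beta'}}\|^2=2+2\delta_{\beta\beta'},\qquad\text{hence}\qquad\langle p_{A_\beta},p_{B_{\beta'}}\rangle=\delta_{\beta\beta'}.$$

The identity matrix of order $2^m$ thus factors through $\mathbb R^s$, and $s\ge2^m$. ∎

### Projections of Polynomial Images

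Sketching a tensor product along a tree is a known technique [14, 15], as is sketching the image of a polynomial map [16]. A short proof of the form needed here is included. Below, $C$ denotes absolute constants.

**Theorem 7.** *Let $Y:\mathbb R^P\to\mathbb R^L$ be a polynomial map of degree at most $\rho$, where $\rho\ge1$, and let $0<\delta\le1$. There is a linear map $G$ into $\mathbb R^D$, with $D\le CP\delta^{-2}\log(2\rho)$, such that*

$$(1-\delta)\|y\|^2\le\|Gy\|^2\le(1+\delta)\|y\|^2$$

*for all $y$ in the image of $Y$.*

*Proof:* Let $T$ be the set of vectors $y/\|y\|$ with $y$ nonzero and in the image. If $T$ is empty, there is nothing to prove.

For fixed $g$, the quantity $\langle g,Y(\cdot)\rangle$ is a polynomial of degree at most $\rho$ in $P$ variables. The halfspaces $\{g:\langle g,y\rangle>0\}$, $y\in T$, therefore have VC dimension at most $V\triangleq\lceil2P\log_2(8e\rho)\rceil$ [18].

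Under any probability measure, such a class has at most $e(V+1)(2e/\alpha)^V$ members whose pairwise symmetric differences have measure greater than $\alpha$ [19]. Under the standard Gaussian measure, the symmetric difference of two of these halfspaces has measure equal to their angle divided by $\pi$. Hence, for $0<\alpha\le1$, the set $T$ has an $\alpha$-net of size at most $(C/\alpha)^V$. Dudley's inequality then gives

$$\mathbb E\sup_{y\in T}|\langle g,y\rangle|\le C\sqrt V.$$

For a $D\times L$ standard Gaussian matrix $A$, the matrix deviation inequality [20, Theorem 9.1.1] states that

$$\mathbb E\sup_{y\in T}\big|\|Ay\|-\sqrt D\big|\le C\,\mathbb E\sup_{y\in T}|\langle g,y\rangle|.$$

Some realization of $G=A/\sqrt D$ therefore has the required property when $D=\lceil CV/\delta^2\rceil$. ∎

### Proof of Theorem 4

The internal nodes are processed with children before parents. At a leaf, put $\tilde\Psi_{v,a}=\Psi_{v,a}$. At an internal node, put

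$$Y_{v,a}\triangleq\sum_{b,c}\mathbf w^v_{abc}\otimes\tilde\Psi_{v',b}\otimes\tilde\Psi_{v'',c},\qquad\tilde\Psi_{v,a}\triangleq G_vY_{v,a}.$$

Here $G_v$ is a constant matrix with $s$ rows at the root and at most $D$ rows elsewhere.

Each coordinate of $\tilde\Psi_{v,a}$ is a bilinear form in the coordinates at the two children. The $s$ coordinates at the root are therefore structured circuits of width at most $w\max(\mu,D)$, and $\tilde f\triangleq\|\tilde\Psi_{\rm root}\|^2$ is a SOCS.

Fix a point $x$. Just before $v$ is processed, none of its ancestors has been. Up to the order of the tensor factors, the root vector at that moment has the form

$$X=\sum_aY_{v,a}\otimes Z_a \tag{SI8}$$

for some vectors $Z_a$. Processing $v$ replaces $X$ by $(G_v\otimes I)X$. Initially $\|X\|^2=f(x)$, and after all $d-1$ steps $\|X\|^2=\tilde f(x)$.

**Part (a).** Regard the coordinates of all leaf vectors, at most $dw\mu$ in number, as free parameters. Once the earlier matrices are fixed, $\sum_a\zeta_aY_{v,a}$ is a polynomial of degree at most $d+1$ in these parameters and in $\zeta\in\mathbb R^w$. Choose $G_v$ by Theorem 7 for this map, with $\delta=\varepsilon/3$ at the root and $\delta=\varepsilon/(6d)$ elsewhere.

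Writing each $Z_a$ in coordinates, (SI8) gives

$$\|X\|^2=\sum_j\Big\|\sum_aZ_{a,j}Y_{v,a}\Big\|^2.$$

Each vector in this sum lies in the image of the polynomial map. The step therefore multiplies $\|X\|^2$ by a factor in $[1-\delta,1+\delta]$, simultaneously for all $x$.

The values of $\delta$ sum to at most $\varepsilon/2$. The total factor thus lies in $[1-\varepsilon/2,\,e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$. Theorem 7 gives $s=O(dw\mu\,\varepsilon^{-2}\log d)$ and $D=O(d^3w\mu\,\varepsilon^{-2}\log d)$.

**Part (b).** This part uses the expected logarithm of a Gaussian quadratic form, as in [17]. Take $D=\lceil2d/\varepsilon\rceil$, and let $D_v$ equal $s$ at the root and $D$ elsewhere. Let the $G_v$ be independent, with $D_v$ rows and independent $N(0,1/D_v)$ entries.

Fix $x$ with $f(x)>0$, and condition on the earlier matrices. A singular value decomposition of (SI8) gives $X=\sum_j\sigma_j\,\alpha_j\otimes\beta_j$, with orthonormal $\alpha_j$ and orthonormal $\beta_j$. Hence

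$$R_v\triangleq\frac{\|(G_v\otimes I)X\|^2}{\|X\|^2}=\sum_j\frac{\sigma_j^2}{\|X\|^2}\,\|G_v\alpha_j\|^2.$$

This is a convex combination of variables distributed as $\chi^2_{D_v}/D_v$. It is almost surely positive and has conditional mean $1$. By concavity, $\log R_v$ has conditional mean at least $-\kappa_{D_v}$. Since $\tilde f(x)/f(x)=\prod_vR_v$,

$$\mathbb E\,\tilde f(x)=f(x),\qquad\mathbb E\log\frac{f(x)}{\tilde f(x)}\le\kappa_s+(d-2)\kappa_D\le\kappa_s+\varepsilon. \tag{SI9}$$

If $f(x)=0$, then $\tilde f(x)=0$.

Let $Z\triangleq\int\tilde f$. Then $\mathbb EZ=1$ and $0<Z<\infty$ almost surely. For $q\triangleq\tilde f/Z$, the inequality $\log Z\le Z-1$ gives

$$\mathrm{KL}(f\,\|\,q)\le\int f\log\frac f{\tilde f}+Z-1.$$

The negative part of the integrand is at most $\tilde f$, so expectation and integration can be exchanged. By (SI9), $\mathbb E\,\mathrm{KL}(f\,\|\,q)\le\kappa_s+\varepsilon$, and some realization of the matrices meets this bound. ∎
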